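# Randomization versus independent sampling in factorial experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory for factorial experiments is built one statistic at a time, because complete randomization makes the outcomes dependent. We compare the entire law of the data with the law of independent outcomes having the same marginals. One matrix $\Lambda$ governs the comparison, whatever the number and sizes of the arms. When no unit is recognizable from its outcomes, the randomization law is contiguous to the independent law if and only if $\det(I-\Lambda^2)$ stays away from zero. For binary outcomes, the likelihood ratio is then asymptotically a ratio of Gaussian densities determined by Neyman's covariance formula, even with one unit per arm. The same formula holds for the arm means of bounded real outcomes after an arbitrarily small perturbation, when the group sizes diverge. In these settings every screening procedure is consistent under one law exactly when it is consistent under the other. Every post-selection guarantee transfers up to an explicit factor, which is sharp in the worst case.

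**Keywords:** causal inference; design-based inference; contiguity; potential outcomes; post-selection inference

## 1 Introduction

### 1.1 Motivation and our contribution

Factorial experiments allow many factors to be studied at once, and they are analyzed under two models. In the design-based model, the potential outcomes are fixed and only the assignment is random. In the super-population model, the outcomes are independent. Most of the theory of variable selection and post-selection inference belongs to the second model.

The manuscript *Forward screening in factorial experiments*, cited below as FS, carries one selection procedure over to the first model. Its Section 6 leaves open whether data splitting, simultaneous inference and selective inference are valid under complete randomization. Behind both lies a general question: which conclusions about independent outcomes survive complete randomization when the arms are many and small?

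We answer this question for all procedures at once.

- Theorem 1 bounds the $\chi^2$ divergence between the two laws in finite samples. The bound does not involve the number of units or arms.
- Theorem 2 gives a necessary and sufficient condition for contiguity. It parallels the Feldman–Hájek dichotomy for Gaussian measures.
- Theorems 3 and 4 identify the likelihood ratio. For binary outcomes, the nondegeneracy condition that FS impose to obtain a central limit theorem is exactly the condition under which all consistency results transfer.
- Corollaries 1–3 give the consequences for screening and for inference after imperfect screening.

### 1.2 Literature review

Dasgupta et al. (2015) and Zhao and Ding (2022) developed design-based inference for factorial effects. Li and Ding (2017) proved finite population central limit theorems. Shi and Ding (2022) proved Berry–Esseen bounds for linear and quadratic statistics with many arms, and FS and Shi et al. (2025) applied such bounds to forward selection. Ding et al. (2017) related the two models through variances. Chen et al. (2026) derived a normal limit experiment for two arms with binary outcomes. None of these results covers arbitrary events with a growing number of arms.

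A second line of work compares permutations with independent draws. Stam (1978) and Diaconis and Freedman (1980) treated a single urn. The closest result to ours is due to Han and Niles-Weed (2024). In our notation they proved $1+\chi^2\le\det(I-\Lambda)^{-1}$ when all observations pass through one common channel. Liang and Han (2026) sharpened its consequences and found $\det(I-\Lambda^2)^{-1/2}$ as a worst-case lower bound. Related formulas for permanents appear in McCullagh (2014), Harchaoui et al. (2024) and Divoux and Wang (2026).

The common-channel bound would apply if each unit drew its arm independently. Complete randomization conditions on the group sizes, an event of probability $N!/N^N$ in an unreplicated design. We therefore need a separate channel for every observation. To reach a necessary condition, we also need a bound through $\operatorname{tr}\Lambda^2$ instead of $\operatorname{tr}\Lambda$.

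We borrow three ideas:

- Expansion by degree, and the use of complex Gaussian vectors with the AM–GM inequality, come from Han and Niles-Weed (2024).
- Bounding a symmetric tensor by the symmetrizing projection is familiar from Christandl et al. (2009).
- Identifying a likelihood ratio by matching second moments is in the spirit of Janson (1995).

### 1.3 Notations

Write $(N)_j=N!/(N-j)!$ and $J=N^{-1}\mathbf 1\mathbf 1^\top$. For $f,g\in\mathbb R^N$, put $\langle f,g\rangle=N^{-1}f^\top g$ and $\|f\|_N^2=\langle f,f\rangle$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and TV for total variation distance.

Limits are taken as $N\to\infty$ along arbitrary sequences of populations and designs. We say that $\mathbb P$ is *contiguous* to $\mathbb P_0$ if $\mathbb P_0(A_N)\to0$ implies $\mathbb P(A_N)\to0$.

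## 2 Factorial experiment setup

There are $N$ units and $Q$ arms, for example all or some of the combinations $\boldsymbol z\in\{0,1\}^K$. Unit $i$ has potential outcome $Y_i(\boldsymbol z)$. The population means are $\overline Y(\boldsymbol z)$, and the factorial effects are contrasts of these means.

List the runs as $t=1,\dots,N$. The first $n\le N$ runs have fixed treatments $\boldsymbol z_t$, with arm $\boldsymbol z$ used $N(\boldsymbol z)\ge1$ times. The usual case is $n=N$. Any remaining runs stand for units left out of the experiment and return a constant. Put $p_{\boldsymbol z}=N(\boldsymbol z)/N$ and $\rho=n/N$.

If unit $i$ is placed in run $t$, the response $y_t$ has density $k_t(i,\cdot)$ with respect to a reference measure. For fixed potential outcomes, $k_t(i,y)=1\{Y_i(\boldsymbol z_t)=y\}$ with counting measure. General densities allow measurement error. Put $\overline k_t=N^{-1}\sum_ik_t(i,\cdot)$. We compare two laws of $(y_1,\dots,y_N)$.

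- **The randomization law $\mathbb P$.** Draw a uniform permutation $X$ of the units. Given $X$, draw $y_t\sim k_t(X_t,\cdot)$ independently.
- **The independent law $\mathbb P_0$.** Draw $y_t\sim\overline k_t$ independently.

The two laws have the same marginals, and hence the same factorial effects and the same best arm. A *procedure* is any function of the treatments, the responses and an independent random seed. It does not see the unit labels.

Define
$$
u_t(i)=\frac{k_t(i,y_t)}{\overline k_t(y_t)}-1,\qquad T_t=\frac1N\,\mathbb E_0\{u_tu_t^\top\},\qquad \Lambda=\frac1N\sum_{t=1}^NT_t. \tag{2.1}
$$
The likelihood ratio is
$$
R=\frac{d\mathbb P}{d\mathbb P_0}=\mathbb E_X\prod_{t=1}^N\{1+u_t(X_t)\}, \tag{2.2}
$$
and $1+\chi^2(\mathbb P\,\|\,\mathbb P_0)=\mathbb E_0R^2$.

**Example 1** (Fixed potential outcomes). For $n=N$,
$$
(\Lambda+J)_{ij}=\sum_{\boldsymbol z}p_{\boldsymbol z}\,\frac{1\{Y_j(\boldsymbol z)=Y_i(\boldsymbol z)\}}{\#\{l:Y_l(\boldsymbol z)=Y_i(\boldsymbol z)\}}.
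$$
This is the transition matrix of a walk on the units. The walk picks an arm at random and moves to a random unit with the same outcome under that arm.

**Lemma 1.**

*(i) $T_t\mathbf 1=0$ and $0\preceq T_t\preceq I$.*

*(ii) If each response takes at most $L$ values, then $\operatorname{tr}\Lambda\le L-1$.*

*(iii) If the responses are potential outcomes in $[0,1]$ plus independent $\mathcal N(0,\epsilon^2)$ errors, then $\max_i\Lambda_{ii}\le e^{1/\epsilon^2}/N$ and $\|\Lambda\|\le1-e^{-1/(4\epsilon^2)}$.*

## 3 Motivation

Central limit theorems describe a few prespecified statistics. The following problems involve much more of the data.

**Example 2** (Screening). Forward screening, the lasso and best subset selection under heredity each return a model $\widehat{\mathbb M}$. Whether it equals the true model $\mathbb M^\star$ can depend on all $Q$ arm means. When $Q$ is comparable to $N$, this vector need not be close to Gaussian.

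**Example 3** (Inference on the selected combination). An interval for the selected best arm depends on the data through both selection and estimation. Randomization removes variance from every linear statistic, up to a factor $N/(N-1)$. One might therefore expect intervals that are valid for independent outcomes to remain valid. Example 4 shows that they need not, so a bound on the loss is needed.

## 4 Comparison of the two laws

### 4.1 A finite-sample bound

**Theorem 1** (Dimension-free divergence bound). *There is an absolute constant $C$ such that, for every population and design with $\|\Lambda\|<1$,*
$$
1+\chi^2(\mathbb P\,\|\,\mathbb P_0)\le\exp\left\{\frac{C\operatorname{tr}\Lambda^2}{(1-\|\Lambda\|)^{10}}\right\}.
$$

By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$
\mathbb P(A)\le\{(1+\chi^2)\,\mathbb P_0(A)\}^{1/2}. \tag{4.1}
$$
Theorem 1 needs no moment, balance or replication condition.

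### 4.2 A necessary and sufficient condition

For the converse we exclude units that can be recognized from their responses.

**Condition 1** (No recognizable unit). $\max_i\Lambda_{ii}\to0$.

In Example 1, this holds when every outcome value is shared by a diverging number of units.

**Theorem 2** (Dichotomy). *Assume Condition 1. Then:*

*(i) $\mathrm{TV}(\mathbb P,\mathbb P_0)\to0$ if and only if $\det(I-\Lambda^2)\to1$.*

*(ii) $\mathbb P$ is contiguous to $\mathbb P_0$ if and only if $\liminf\det(I-\Lambda^2)>0$.*

*(iii) $\mathrm{TV}(\mathbb P,\mathbb P_0)\to1$ if and only if $\det(I-\Lambda^2)\to0$.*

These are also the criteria for the Gaussian pair $\mathcal N(0,I-\Lambda)$ and $\mathcal N(0,I)$; compare Feldman (1958) and Hájek (1958).

### 4.3 The likelihood ratio

**Condition 2** (Bounded trace and spectral gap). There are constants $B<\infty$ and $\gamma>0$ such that $\operatorname{tr}\Lambda\le B$ and $\|\Lambda\|\le1-\gamma$.

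Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Lambda$, with eigenvectors $v_k$ orthonormal for $\langle\cdot,\cdot\rangle$. Define
$$
S_k=\frac1{\sqrt{N\lambda_k}}\sum_{t=1}^N\langle u_t,v_k\rangle,\qquad
G_\delta=\prod_{k:\lambda_k>\delta}\frac1{\sqrt{1-\lambda_k}}\exp\left\{-\frac{\lambda_kS_k^2}{2(1-\lambda_k)}\right\}.
$$

**Theorem 3** (Likelihood ratio). *Assume Conditions 1 and 2. For every fixed $\delta\in(0,1/2]$,*
$$
\limsup_{N\to\infty}\mathbb E_0(R-G_\delta)^2\le C_{B,\gamma}\,\delta. \tag{4.2}
$$
*The laws $\mathbb P$ and $\mathbb P_0$ are mutually contiguous, and $1+\chi^2=\det(I-\Lambda^2)^{-1/2}+o(1)$. Uniformly over events $A$,*
$$
\mathbb P(A)\le\det(I-\Lambda)^{-1/2}\,\mathbb P_0(A)+o(1). \tag{4.3}
$$

Thus, up to an $L^2$ error of order $\sqrt\delta$, complete randomization only shrinks the variances of at most $B/\delta$ statistics. By Lemma 1(iii), both conditions hold for every design when bounded outcomes carry Gaussian errors of any fixed size.

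## 5 Screening and post-selection inference

### 5.1 The joint law of the arm means

Suppose the responses are potential outcomes in $[0,1]$ plus independent $\mathcal N(0,\epsilon^2)$ errors, where $\epsilon=0$ is allowed. The analyst may add these errors deliberately.

Let $\widehat Y(\boldsymbol z)$ be the mean response in arm $\boldsymbol z$. Let $\sigma(\boldsymbol z,\boldsymbol z')$ be the population covariance of the potential outcomes, with divisor $N$. Put $s_{\boldsymbol z}^2=\sigma(\boldsymbol z,\boldsymbol z)+\epsilon^2$ and
$$
W_{\boldsymbol z}=\frac{\sqrt{N(\boldsymbol z)}\,\{\widehat Y(\boldsymbol z)-\overline Y(\boldsymbol z)\}}{s_{\boldsymbol z}},\qquad
\Gamma_{\boldsymbol z\boldsymbol z'}=\frac{\sqrt{p_{\boldsymbol z}p_{\boldsymbol z'}}\;\sigma(\boldsymbol z,\boldsymbol z')}{s_{\boldsymbol z}s_{\boldsymbol z'}}.
$$
The covariance of $W$ is $I$ under $\mathbb P_0$. By Neyman's formula it is $I-\Gamma+O(1/N)$ under $\mathbb P$. Since $\sigma(\boldsymbol z,\boldsymbol z)\le1/4$, for any number of arms we have
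$$
\operatorname{tr}\Gamma\le\rho/(1+4\epsilon^2)\le1. \tag{5.1}
$$

**Theorem 4** (Neyman's covariance determines the likelihood ratio). *Assume one of the following:*

*(a) The outcomes are binary, $\epsilon=0$, $N\min_{\boldsymbol z}s_{\boldsymbol z}^2\to\infty$ and $\limsup\|\Gamma\|<1$.*

*(b) The constant $\epsilon>0$ is fixed, and $\min_{\boldsymbol z}N(\boldsymbol z)\to\infty$ at any rate.*

*Then the likelihood ratio $R_W=\mathbb E_0(R\mid W)$ of the vector of arm means satisfies*
$$
\mathbb E_0\left\{R_W-\frac{\phi_{I-\Gamma}(W)}{\phi_I(W)}\right\}^2\to0,
$$
*and the two laws of the responses are mutually contiguous. In case (a), the display also holds with $R$ in place of $R_W$.*

In an unreplicated design under (a), $W$ has $N$ coordinates, each taking two values. Neither law is close to Gaussian, yet their ratio is the Gaussian one.

For binary outcomes, $\Lambda$ and $\Gamma$ have the same positive eigenvalues. Table 1 combines this fact with Theorems 2 and 4.

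**Table 1.** Binary outcomes with $N\min_{\boldsymbol z}s_{\boldsymbol z}^2\to\infty$.

| Largest eigenvalue of $\Gamma$ | Relation between $\mathbb P$ and $\mathbb P_0$ |
|---|---|
| tends to 0 | total variation tends to 0 |
| stays away from 1 | mutually contiguous |
| tends to 1 | total variation tends to 1 |

We comment on the first two rows.

- Suppose $\max_{\boldsymbol z}p_{\boldsymbol z}$ stays away from 1. The correlation matrix of $\widehat Y$ is then a bounded diagonal rescaling of $I-\Gamma$. Hence Condition 3 of FS, that this matrix is well conditioned, is equivalent to mutual contiguity.
- The trace of $\Gamma^2$ is a weighted average of squared correlations between potential outcomes. It tends to zero in a uniform $2^K$ design when $K\to\infty$ and the correlations decay uniformly to zero with Hamming distance. The first row then applies.

### 5.2 Consistency of arbitrary screening procedures

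**Corollary 1** (Transfer of consistency and rates). *Assume Conditions 1 and 2. For every screening procedure,*
$$
\mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\to1\quad\Longleftrightarrow\quad\mathbb P_0(\widehat{\mathbb M}=\mathbb M^\star)\to1.
$$
*Every statistic is $O_p(r_N)$, or $o_p(r_N)$, under one law if and only if it is so under the other.*

The sequence of populations is arbitrary, so the equivalence is uniform over classes on which the conditions hold uniformly. Signal thresholds for consistent screening, or for finding the best combination, therefore agree in the two models, including their constants. Impossibility results transfer as well.

For real outcomes, first-order limits of stable statistics transfer without any perturbation.

**Corollary 2** (Unperturbed real outcomes). *Let the responses be fixed potential outcomes in $[0,1]$, with arbitrary group sizes. Let $\mathsf d_N$ be seminorms on $\mathbb R^n$ such that $\Pr\{\mathsf d_N(g)\le1\}\to1$ for $g\sim\mathcal N(0,I)$. Suppose $|\ell_N(y)-\ell_N(y')|\le\mathsf d_N(y-y')$. Then $\ell_N\to0$ in probability under $\mathbb P$ if and only if it does so under $\mathbb P_0$.*

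For example, let $g_{\mathcal K}$ be the $\pm1$ factorial contrasts and let $|\mathbb M|\to\infty$. One may take
$$
\mathsf d_N(x)=(3n\log|\mathbb M|)^{-1/2}\max_{\mathcal K\in\mathbb M}\Big|\sum_tg_{\mathcal K}(\boldsymbol z_t)x_t\Big|.
$$

### 5.3 Application: inference after imperfect screening

The next result makes no assumption on the selection rule or the effect sizes.

**Corollary 3** (Transfer of error probabilities). *In the setting of Theorem 4, consider any procedure in case (a), or any procedure based on the arm means in case (b). Suppose its error probability under $\mathbb P_0$ is at most $\alpha+o(1)$. Then its error probability under $\mathbb P$ is at most $\kappa\alpha+o(1)$, where*
$$
\kappa=\det(I-\Gamma)^{-1/2}\le\min\left[\Big(\frac e{1-\|\Gamma\|}\Big)^{1/2},\ \Big(1-\frac\rho{1+4\epsilon^2}\Big)^{-1/2}\right].
$$
*If $\operatorname{tr}\Gamma^2\to0$, the two error probabilities differ by $o(1)$.*

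This covers the unconditional error of data splitting, simultaneous inference and selective inference. For data splitting in case (b), treat the two parts of each arm as separate arms.

The second bound on $\kappa$ is known to the experimenter, and it is finite when $\rho<1$ or $\epsilon>0$. Dividing the nominal level by it makes any such procedure asymptotically valid under randomization. The following example shows that a correction is needed.

**Example 4** (Selective inference can undercover). Take a uniform $2^K$ design. A fraction $\theta$ of the units is split equally between the types $Y_i(\boldsymbol z)=z_1$ and $Y_i(\boldsymbol z)=1-z_1$. The other units are split equally between the constants 0 and 1. All factorial effects vanish, and the only possibly nonzero eigenvalues of $\Gamma$ are $\rho\theta$ and $\rho(1-\theta)$.

Let $Z=n^{-1/2}\sum_{t\le n}g_{\{1\}}(\boldsymbol z_t)(2y_t-1)$ be the standardized main effect of factor 1. By Lemma 5, its limit is $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(0,1-\rho\theta)$ under $\mathbb P$.

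Select the better-looking level of factor 1. Report the truncated normal upper confidence bound for its advantage, as in the conditional method of Andrews et al. (2024). With $\Phi$ the standard normal distribution function, the bound misses exactly when $2\Phi(|Z|)-1<\alpha$. This has limiting probability $\alpha$ under $\mathbb P_0$. Under $\mathbb P$ the limit is
$$
2\Phi\left[\frac{\Phi^{-1}\{(1+\alpha)/2\}}{\sqrt{1-\rho\theta}}\right]-1.
$$

For $\rho=1$, $\theta=0.9$ and $\alpha=0.05$, the error is about $0.157$. For $\theta=1$ and $\rho<1$, its ratio to $\alpha$ tends to $(1-\rho)^{-1/2}=\kappa$ as $\alpha\to0$. So no smaller factor works in general.

## 6 More discussions

Some coarsening of real outcomes is unavoidable in statements about all events. If $n=N$ and the outcomes within each arm are distinct, then $\Lambda=I-J$. The responses identify the units, and repeated units occur only under $\mathbb P_0$.

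We have not optimized the constant or the exponent in Theorem 1, and we claim no rates in Theorems 3 and 4. The results concern designs fixed in advance. Unit-level covariates are covered only when they are treated as part of the response.

## 7 Conclusion

Under Conditions 1 and 2, complete randomization is asymptotically independent sampling reweighted by an explicit Gaussian factor. Screening consistency and convergence rates therefore need no separate design-based proof. Fixed-level guarantees change by at most a determinant factor, regardless of the number of arms.

## References

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139:305–358.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Chen, J., Roth, J., and Spiess, J. (2026). Testing monotonicity in a finite population. arXiv:2512.25032.

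Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. *Bernoulli*, 21:335–359.

Christandl, M., König, R., and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters*, 102:020504.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society B*, 77:727–753.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8:745–764.

Ding, P., Li, X., and Miratrix, L. W. (2017). Bridging finite and super population causal inference. *Journal of Causal Inference*, 5.

Divoux, A. and Wang, S. (2026). The maximum number of Hamiltonian cycles in tournaments. arXiv:2610.23755.

Feldman, J. (1958). Equivalence and perpendicularity of Gaussian processes. *Pacific Journal of Mathematics*, 8:699–708.

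FS. *Forward screening in factorial experiments*. Manuscript.

Hájek, J. (1958). On a property of normal distributions of any stochastic process. *Czechoslovak Mathematical Journal*, 8:610–618.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Harchaoui, Z., Liu, L., and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4:369–405.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769.

Liang, Y. and Han, Y. (2026). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*, 84:404–414.

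Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica*, 32:81–91.

Zhao, A. and Ding, P. (2022). Regression-based causal inference with factorial experiments: estimands, model specifications and design-based properties. *Biometrika*, 109:799–815.

## A General results on second moments

In this appendix, $T_1,\dots,T_N$ are arbitrary real positive semidefinite $N\times N$ matrices with $T_t\mathbf 1=0$. Let $\Lambda$ be their average and $H=\operatorname{tr}\Lambda^2$. For independent uniform permutations $X,X'$, define
$$
F(s)=\mathbb E\prod_{t=1}^N\{1+sNT_t(X_t,X'_t)\}=\sum_{j=0}^Nw_js^j.
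$$
For the matrices in (2.1), formula (2.2) gives $\mathbb E_0R^2=F(1)$. We bound the low-degree coefficients precisely. A cruder bound at some $s>1$ then controls the high-degree coefficients.

Let $\iota_j\in(\mathbb R^N)^{\otimes j}$ be the indicator of $j$-tuples with distinct entries. It is a symmetric tensor, and
$$
w_j=\frac{N^j}{(N)_j^2}\sum_{t_1<\dots<t_j}\iota_j^\top(T_{t_1}\otimes\cdots\otimes T_{t_j})\,\iota_j. \tag{A.1}
$$
In particular $w_0=1$, $w_1=0$ and $w_j\ge0$.

Write $\zeta\sim\mathcal{CN}(\Sigma)$ if $\zeta=(x+\mathrm ix')/\sqrt2$ with $x,x'$ independent $\mathcal N(0,\Sigma)$. Let $\Pi_j$ be the orthogonal projection onto symmetric tensors. Wick's formula states that $\mathbb E(\zeta\zeta^*)^{\otimes j}=j!\,\Pi_j\Sigma^{\otimes j}$. Hence
$$
\iota_j^\top\Sigma^{\otimes j}\iota_j=j!\,\mathbb E|e_j(\zeta)|^2,\qquad \mathbb E|\zeta|^{2j}=j!\,h_j(\Sigma). \tag{A.2}
$$
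Here $e_j$ is the elementary symmetric polynomial, and $h_j(\Sigma)$ is the complete homogeneous symmetric polynomial in the eigenvalues of $\Sigma$. By circular symmetry,
$$
M(\Sigma):=\mathbb E\prod_{i=1}^N|1+\zeta_i|^2=\sum_j\mathbb E|e_j(\zeta)|^2.
$$

**Lemma 2** (Low degrees). *For $0<\theta\le1/2$, we have $\sum_{j\le\theta N}w_j\le M(e^{2\theta}\Lambda)$.*

*Proof.* Write the sum in (A.1) as $1/j!$ times the sum over ordered tuples of distinct runs. Tuples with repeated runs give nonnegative terms, because tensor products of positive semidefinite matrices are positive semidefinite. Adding them yields
$$
w_j\le\frac{N^{2j}}{(N)_j^2}\,\frac{\iota_j^\top\Lambda^{\otimes j}\iota_j}{j!}.
$$
For $j\le\theta N$ we have $N^j/(N)_j\le e^{j^2/N}\le e^{\theta j}$. Now apply (A.2) with $\Sigma=e^{2\theta}\Lambda$. ∎

**Lemma 3** (All degrees). *If $s\ge0$ and $s\|\Lambda\|<1$, then $F(s)\le\det\{I-(s\Lambda)^{1/2}\}^{-2}$.*

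*Proof.* Put $A_t=J+sT_t$, $A=J+s\Lambda$ and $\iota=\iota_N$. Then
$$
F(s)=\frac{N^N}{(N!)^2}\,\iota^\top\Big(\bigotimes_tA_t\Big)\iota.
$$
For a positive definite matrix $D$, let $\psi=(D^{1/2})^{\otimes N}\iota$ and $A_t'=D^{-1/2}A_tD^{-1/2}$. Since $\psi$ is symmetric, $\psi\psi^\top\preceq|\psi|^2\Pi_N$. Therefore
$$
\iota^\top\Big(\bigotimes_tA_t\Big)\iota=\psi^\top\Big(\bigotimes_tA'_t\Big)\psi\le|\psi|^2\operatorname{tr}\Big(\Pi_N\bigotimes_tA'_t\Big).
$$

We apply the AM–GM inequality twice, first over the units and then over the runs. With $\zeta\sim\mathcal{CN}(D)$, (A.2) gives
$$
|\psi|^2=N!\,\mathbb E\prod_i|\zeta_i|^2\le N!\,N^{-N}\mathbb E|\zeta|^{2N}=(N!)^2N^{-N}h_N(D).
$$
With $g\sim\mathcal{CN}(I)$ and $A'=D^{-1/2}AD^{-1/2}$, Wick's formula gives
$$
\operatorname{tr}\Big(\Pi_N\bigotimes_tA_t'\Big)=\frac1{N!}\,\mathbb E\prod_tg^*A_t'g\le\frac1{N!}\,\mathbb E(g^*A'g)^N=h_N(A').
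$$
Thus $F(s)\le h_N(D)h_N(A')$.

Take $D=(A+\eta I)^{1/2}$ and let $\eta\downarrow0$ to get $F(s)\le h_N(A^{1/2})^2$. The positive eigenvalues of $A^{1/2}$ are 1 and the numbers $x_k=(s\lambda_k)^{1/2}<1$. Finally,
$$
h_N(1,x)=\sum_{j\le N}h_j(x)\le\prod_k(1-x_k)^{-1}.\qquad∎
$$

**Lemma 4** (A Hilbert–Schmidt bound). *If $\Sigma\mathbf 1=0$ and $0\preceq\Sigma\preceq(1-\eta)I$ with $0<\eta\le1$, then $\log M(\Sigma)\le200\,\eta^{-3}\operatorname{tr}\Sigma^2$.*

*Proof.* **A majorant.** Put $r=1-\eta/2$. Let $\ell(x)=\log x$ for $x\ge r$, extended to $x<r$ by its tangent at $r$. Then $\ell\ge\log$. On $\mathbb C=\mathbb R^2$ define
$$
f(z)=\ell(|1+z|^2)-2\operatorname{Re}z.
$$
Since $\sum_i\zeta_i=0$, we have $M(\Sigma)\le\mathbb Ee^{\Psi}$ with $\Psi=\sum_if(\zeta_i)$.

The function $f$ is $C^1$. Its Hessian is $(2/r)I$ where $|1+z|^2<r$, and it has eigenvalues $\pm2/|1+z|^2$ where $|1+z|^2>r$. So $\nabla f$ is Lipschitz with constant $2/r\le4$. As $f$ and $\nabla f$ vanish at 0, we get $|f(z)|\le2|z|^2$ and $|\nabla f(z)|\le4|z|$.

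Moreover, $f$ and $\nabla f$ are harmonic on the disc $|z|<\eta/4$. The law of $\zeta_i$ is rotation invariant, so by the mean value property this disc contributes nothing to their expectations. Using $\mathbb E|\zeta_i|^4=2\Sigma_{ii}^2$, we obtain
$$
\mathbb Ef(\zeta_i)\le64\,\Sigma_{ii}^2/\eta^2,\qquad|\mathbb E\nabla f(\zeta_i)|\le16\,\Sigma_{ii}/\eta. \tag{A.3}
$$

**A logarithmic Sobolev inequality.** Write $\zeta=\Sigma^{1/2}(g+\mathrm ig')/\sqrt2$, and regard $\Psi$ as a function of $(g,g')\sim\mu=\mathcal N(0,I_{2N})$. Its Hessian is at most $(\|\Sigma\|/r)I\preceq(1-\eta/2)I$. Hence the probability measure $\nu\propto e^\Psi\mu$ is $(\eta/2)$-strongly log-concave.

For a $c$-strongly log-concave $\nu$, the inequality of Bakry and Émery (1985) states that
$$
\mathrm{KL}(\mu\|\nu)\le(2c)^{-1}\,\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2.
$$
Here it reads
$$
\log\mathbb Ee^\Psi\le\mathbb E\Psi+\eta^{-1}\mathbb E|\nabla\Psi|^2. \tag{A.4}
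$$

**The gradient.** We have $|\nabla\Psi|^2=\frac12\sum_{i,j}\Sigma_{ij}\nabla f(\zeta_i)^\top\nabla f(\zeta_j)$. As vectors in $\mathbb R^2$, $\zeta_i$ and $\zeta_j$ have cross-covariance $(\Sigma_{ij}/2)I_2$. Each partial derivative of $f$ is 4-Lipschitz. Gaussian interpolation in the cross-covariance therefore gives
$$
|\operatorname{Cov}\{\partial_af(\zeta_i),\partial_af(\zeta_j)\}|\le8|\Sigma_{ij}|,\qquad a=1,2.
$$
Combining this with (A.3) and $\|\Sigma\|\le1$,
$$
\mathbb E|\nabla\Psi|^2\le8\operatorname{tr}\Sigma^2+128\,\eta^{-2}\sum_i\Sigma_{ii}^2\le136\,\eta^{-2}\operatorname{tr}\Sigma^2.
$$
Substitute this bound and (A.3) into (A.4). ∎

## B Technical proofs

### B.1 Preliminaries

*Proof of Lemma 1.* We have $(T_t+J)_{ij}=N^{-1}\int k_ik_j/\overline k_t$, where $k_i=k_t(i,\cdot)$. This matrix is symmetric and stochastic, and $T_t$ is positive semidefinite by definition. This proves (i). Its trace is at most $\int\max_ik_i$, which proves (ii).

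For (iii), Jensen's inequality and the Cauchy–Schwarz inequality give
$$
\int\frac{k_i^2}{\overline k_t}\le\max_j\int\frac{k_i^2}{k_j}\le e^{1/\epsilon^2},\qquad
\int\frac{k_ik_j}{\overline k_t}\ge\Big(\int\sqrt{k_ik_j}\Big)^2\ge e^{-1/(4\epsilon^2)}=:c.
$$
The first bound controls the diagonal. By the second, $T_t+J$ equals $cJ$ plus $1-c$ times a doubly stochastic matrix. Hence $\|T_t\|\le1-c$. ∎

We use the following theorem of Chen and Fang (2015). Let $(\xi_{ti})$ be an $N\times N$ array of independent variables whose means have zero row and column sums. Let $X$ be an independent uniform permutation. If $\sum_t\xi_{t,X_t}$ has variance one, its Kolmogorov distance from $\mathcal N(0,1)$ is at most $CN^{-1}\sum_{t,i}\mathbb E|\xi_{ti}|^3$, with $C$ absolute.

**Lemma 5** (Linear statistics). *Let $S=N^{-1/2}\sum_t\psi_t(y_t)$, where $\mathbb E_0\psi_t=0$, $\operatorname{Var}_0S=O(1)$ and $\max_t\sup|\psi_t|=o(\sqrt N)$. Put $b_t(i)=\mathbb E(\psi_t\mid X_t=i)$ and $\overline b=N^{-1}\sum_tb_t$. Then*
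$$
\mathbb E_0e^{\mathrm iS}=e^{-\operatorname{Var}_0S/2}+o(1),\qquad \mathbb Ee^{\mathrm iS}=e^{-(\operatorname{Var}_0S-\|\overline b\|_N^2)/2}+o(1).
$$

*Proof.* The first statement is Lindeberg's theorem. Under $\mathbb P$, $\operatorname{Cov}(\psi_s,\psi_t)=-\langle b_s,b_t\rangle/(N-1)$ for $s\ne t$. Since $\|b_t\|_N^2\le\mathbb E_0\psi_t^2$, this gives
$$
\operatorname{Var}S=\operatorname{Var}_0S-\|\overline b\|_N^2+O(1/N).
$$

Draw $y_{ti}\sim k_t(i,\cdot)$ independently and put $\xi_{ti}=N^{-1/2}\{\psi_t(y_{ti})-\overline b(i)\}$. Then $S$ has the law of $\sum_t\xi_{t,X_t}$, and the means have zero row and column sums. Also $\max|\xi_{ti}|=o(1)$ and $N^{-1}\sum\mathbb E\xi_{ti}^2\le\operatorname{Var}_0S$.

Pass to a subsequence on which $\operatorname{Var}S$ converges. If the limit is positive, apply the theorem of Chen and Fang. If it is zero, the claim is immediate. ∎

We apply Lemma 5 to the statistics $S_k$. For $\psi_t=\langle u_t,v\rangle$ with $v\perp\mathbf 1$, we have $\psi_t=\mathbb E\{v(X_t)\mid y_t\}$, $\mathbb E_0\psi_t^2=\langle v,T_tv\rangle$ and $b_t=T_tv$. The spectral decomposition of $\Lambda$ gives
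$$
v_k(i)^2\le N\Lambda_{ii}/\lambda_k. \tag{B.1}
$$
Under Condition 1, take a bounded number of indices $k$ with $\lambda_k>\delta$. By the Cramér–Wold device, along subsequences on which these eigenvalues converge,
$$
(S_k)\rightsquigarrow\mathcal N(0,I)\text{ under }\mathbb P_0,\qquad(S_k)\rightsquigarrow\mathcal N\{0,\operatorname{diag}(1-\lim\lambda_k)\}\text{ under }\mathbb P. \tag{B.2}
$$

### B.2 Proof of Theorem 1

We work in the generality of Appendix A. Let $\|\Lambda\|\le1-\gamma$ with $0<\gamma\le1$, and take $s=e^{\gamma/2}$. Then $(s\lambda_k)^{1/2}\le e^{-\gamma/4}\le1-\gamma/5$. Lemma 3, the bound $-\log(1-x)\le x/(1-x)$ and Hölder's inequality give
$$
\log F(s)\le13\gamma^{-1}\sum_k\lambda_k^{1/2}\le13\gamma^{-1}N^{3/4}H^{1/4}.
$$
The coefficients are nonnegative, so $\sum_{j>\theta N}w_j\le s^{-\theta N}F(s)$. With Lemma 2, for $0<\theta\le1/2$,
$$
F(1)\le M(e^{2\theta}\Lambda)+\exp\big(-\theta\gamma N/2+13\gamma^{-1}N^{3/4}H^{1/4}\big). \tag{B.3}
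$$

Take $\theta=\gamma/4$. Since $\|e^{\gamma/2}\Lambda\|\le1-\gamma/3$, Lemma 4 bounds the first term by $\exp(CH/\gamma^3)$. The exponent in the second term is nonpositive if $N^{1/4}\ge104H^{1/4}/\gamma^3$, and is at most $CH/\gamma^{10}$ otherwise. Hence
$$
F(1)\le2\exp(CH/\gamma^{10}). \tag{B.4}
$$

If $H>1/4$, the factor 2 is absorbed into the exponent. If $H=0$, then $F(1)=1$. If $0<H\le1/4$, apply (B.4) to the matrices $s'T_t$ with $s'=1/(2\sqrt H)\ge1$. Their average has norm at most $1/2$ and squared Frobenius norm $1/4$. So $F(s')\le C'$ for an absolute constant $C'$. Since $w_1=0$, we obtain $F(1)-1\le F(s')/s'^2\le4C'H$. ∎

### B.3 Proof of Theorem 2

**A quadratic statistic.** For $s\ne t$, put $q_{st}=\langle u_s,u_t\rangle$ and $d_{st}^2=\mathbb E_0q_{st}^2=\operatorname{tr}(T_sT_t)$. Let $U=\sum_{s<t}q_{st}$ and $V=\sum_{s<t}d_{st}^2$. Under $\mathbb P_0$ the terms are centered and uncorrelated, so $U$ has mean zero and variance $V$. Since $\sum_t\operatorname{tr}T_t^2\le N\operatorname{tr}\Lambda\le N^{3/2}H^{1/2}$,
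$$
H-\sqrt{H/N}\le2V/N^2\le H\le N. \tag{B.5}
$$

Under $\mathbb P$, $\mathbb E(u_t\mid X_t=i)$ is the $i$th column of $NT_t$. Thus $\mathbb E(q_{st}\mid X)=A_{st}(X_s,X_t)$ with $A_{st}=NT_sT_t$. This matrix has zero row and column sums, trace $Nd_{st}^2$, and Frobenius norm at most $Nd_{st}$. It follows that $\mathbb EU=-V/(N-1)$.

**Its variance under $\mathbb P$.** Let $N\ge4$. The terms of $\mathbb EU^2$ are of three kinds.

1. *Equal pairs.* We have $\mathbb Eq_{st}^2\le Nd_{st}^2/(N-1)$. These terms sum to $O(V)$.

2. *One shared run.* Put $f=T_tu_s$ and $f'=T_{t'}u_s$, both of which sum to zero. Given $y_s$ and $X_s=i$, the mean of $q_{st}q_{st'}$ is
$$
\frac{f(i)f'(i)-\sum_{j\ne i}f(j)f'(j)}{(N-1)(N-2)}.
$$
Since $\mathbb E\|f\|_N^2\le d_{st}^2$, and likewise for $f'$, we get $|\mathbb Eq_{st}q_{st'}|\le Cd_{st}d_{st'}/N$. These terms sum to $O(V)$ by the Cauchy–Schwarz inequality.

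3. *Disjoint pairs.* Write $A=A_{st}$ and $A'=A_{s't'}$. Apply inclusion–exclusion over coincidences among the four units. Partitions with a singleton contribute zero, so
$$
(N)_4\,\mathbb Eq_{st}q_{s't'}=\operatorname{tr}A\operatorname{tr}A'+\operatorname{tr}(AA')+\operatorname{tr}(A^\top A')-6\sum_iA_{ii}A'_{ii}.
$$
The right side is at most $N^2(d_{st}^2d_{s't'}^2+8d_{st}d_{s't'})$. These terms sum to at most $N^2V^2/(N)_4+O(V)$.

Now $N^2/(N)_4-(N-1)^{-2}=O(N^{-3})$ and $V\le N^3$. Hence $\operatorname{Var}U=O(V)$.

So $U/\sqrt V$ has bounded variance under both laws, and its two means differ by $\sqrt V/(N-1)$. By (B.5) and Chebyshev's inequality, $H\to\infty$ implies $\mathrm{TV}\to1$.

If instead $\mathrm{TV}\to0$, then $U/\sqrt V$ is tight under both laws (we may assume $V>0$). Its variances are bounded, so its second moments are bounded too. By uniform integrability the difference of its means tends to zero. Then (B.5) gives $H\to0$.

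**The top eigenvalue.** If $\lambda_1\to1$, then (B.2) shows that $S_1\to0$ in probability under $\mathbb P$, while $S_1\rightsquigarrow\mathcal N(0,1)$ under $\mathbb P_0$. Hence $\mathrm{TV}\to1$.

**Conclusion.** The determinant tends to 1 exactly when $H\to0$. Part (i) follows from the argument above and Theorem 1.

The determinant stays away from zero exactly when $H$ is bounded and $\lambda_1$ stays away from 1. Along any such subsequence, Theorem 1 and (4.1) give contiguity, so $\mathrm{TV}\not\to1$. If the determinant tends to zero, every subsequence has a further subsequence with $H\to\infty$ or $\lambda_1\to1$, so $\mathrm{TV}\to1$. This proves (ii) and (iii). ∎

### B.4 Proof of Theorem 3

Put $D=\prod_k(1-\lambda_k^2)^{-1/2}$, and let $D_\delta$ be the same product over $\lambda_k>\delta$. By Condition 2, $D$ is bounded and $\sum_{\lambda_k\le\delta}\lambda_k^2\le B\delta$. Hence $D-D_\delta\le C_{B,\gamma}\delta$.

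**The second moment.** Take $\theta=N^{-1/8}$ in (B.3). The second term then tends to zero. For the first, let $\zeta\sim\mathcal{CN}(\Sigma)$ with $\Sigma=e^{2\theta}\Lambda$. By Conditions 1 and 2,
$$
\mathbb E\sum_i|\zeta_i|^3\le C\max_i\Sigma_{ii}^{1/2}\operatorname{tr}\Sigma\to0.
$$
Since $\sum_i\zeta_i=0$, Taylor expansion shows that the ratio of $\prod_i|1+\zeta_i|^2$ to $\exp(-\operatorname{Re}\sum_i\zeta_i^2)$ tends to 1 in probability.

Both quantities are at most $e^{|\zeta|^2}$. For the product, this follows from $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$. With $a=1+\gamma/2$, the moment $\mathbb Ee^{a|\zeta|^2}=\det(I-a\Sigma)^{-1}$ is bounded for large $N$. Uniform integrability therefore gives
$$
M(\Sigma)=\mathbb E\exp\Big(-\operatorname{Re}\sum_i\zeta_i^2\Big)+o(1)=\det(I-\Sigma^2)^{-1/2}+o(1).
$$
Thus $\mathbb E_0R^2\le D+o(1)$.

**Identification.** The variable $G_\delta$ is a bounded continuous function of at most $B/\delta$ of the $S_k$. By (B.2) and Gaussian integration, both $\mathbb E_0(RG_\delta)=\mathbb EG_\delta$ and $\mathbb E_0G_\delta^2$ equal $D_\delta+o(1)$. Hence
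$$
0\le\mathbb E_0(R-G_\delta)^2=\mathbb E_0R^2-D_\delta+o(1)\le D-D_\delta+o(1).
$$
This proves (4.2). Letting $\delta\downarrow0$ gives $\mathbb E_0R^2=D+o(1)$. It also gives (4.3), because $G_\delta\le\det(I-\Lambda)^{-1/2}$.

**Reverse contiguity.** We have $-\log G_\delta\le(2\gamma)^{-1}\sum_k\lambda_kS_k^2$, and the right side has $\mathbb P_0$-mean at most $B/(2\gamma)$. Apply Markov's inequality and (4.2), and let $\delta\downarrow0$. For $0<x<1/2$ this yields
$$
\limsup\mathbb P_0(R<x)\le\frac B{2\gamma\log\{1/(2x)\}}.
$$
Finally, $\mathbb P_0(A)\le\mathbb P_0(R<x)+\mathbb P(A)/x$, and $x$ is arbitrary. ∎

### B.5 Proof of Theorem 4

Write $G=\phi_{I-\Gamma}(W)/\phi_I(W)$.

**Case (a).** Put $x_{\boldsymbol z}(i)=\{Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)\}/s_{\boldsymbol z}$. Checking the two values of $y_t$ gives
$$
u_t=x_{\boldsymbol z_t}\{y_t-\overline Y(\boldsymbol z_t)\}/s_{\boldsymbol z_t}.
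$$
Let $E$ be the $N\times Q$ matrix with columns $(p_{\boldsymbol z}/N)^{1/2}x_{\boldsymbol z}$. Then $\Lambda=EE^\top$, $\Gamma=E^\top E$ and $\sum_tu_t=NEW$. So the two matrices share their positive eigenvalues, and the $S_k$ are the coordinates of $W$ along orthonormal eigenvectors of $\Gamma$. Also $\Lambda_{ii}\le1/(N\min s_{\boldsymbol z}^2)$. Thus Theorem 3 applies.

Let $A$ have the eigenvectors of $\Gamma$, with eigenvalue $\lambda_k/(1-\lambda_k)$ when $\lambda_k\le\delta$ and zero otherwise. Then
$$
\log(G/G_\delta)=-\tfrac12\sum_{\lambda_k\le\delta}\log(1-\lambda_k)-\tfrac12W^\top AW.
$$
Its $\mathbb P_0$-mean is $O(\delta)$.

Under $\mathbb P_0$ the $W_{\boldsymbol z}$ are independent, with fourth cumulants at most $1/\{N(\boldsymbol z)s_{\boldsymbol z}^2\}$. Also $0\preceq A\preceq2\Gamma$, so $A_{\boldsymbol z\boldsymbol z}\le2p_{\boldsymbol z}$. Hence
$$
\operatorname{Var}_0(W^\top AW)\le2\operatorname{tr}A^2+\sum_{\boldsymbol z}\frac{A_{\boldsymbol z\boldsymbol z}^2}{N(\boldsymbol z)s_{\boldsymbol z}^2}\le8\delta+\frac4{N\min s_{\boldsymbol z}^2}.
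$$
Since $G$ and $G_\delta$ are uniformly bounded, $\limsup\mathbb E_0(G-G_\delta)^2=O(\delta)$. With (4.2), this gives $\mathbb E_0(R-G)^2\to0$. Conditioning on $W$ gives the claim for $R_W$.

**Case (b).** Mutual contiguity follows from Lemma 1(iii) and Theorem 3. It remains to identify $R_W$.

Call a sequence of functions *regular* if
$$
f_N(w)=\int e^{\mathrm i\omega^\top w}\mu_N(d\omega),
$$
where the complex measures $\mu_N$ have bounded total variation and $\sup_N|\mu_N|(|\omega|>x)\to0$ as $x\to\infty$. Sums and products of regular sequences are regular. The ratio $G$ is regular, with $\mu_N=\det(I-\Gamma)^{-1/2}\mathcal N\{0,\Gamma(I-\Gamma)^{-1}\}$, by (5.1).

*Step 1: $R_W-G$ is asymptotically orthogonal to regular sequences.* Apply Lemma 5 to the error-free part of $\omega^\top W$; the rest is an independent Gaussian variable. The lemma applies because $\min N(\boldsymbol z)\to\infty$, and it gives $\|\overline b\|_N^2=\omega^\top\Gamma\omega$. Uniformly over bounded $|\omega|$,
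$$
\mathbb E_0e^{\mathrm i\omega^\top W}=e^{-|\omega|^2/2}+o(1),\qquad\mathbb Ee^{\mathrm i\omega^\top W}=e^{-\omega^\top(I-\Gamma)\omega/2}+o(1).
$$
Integrating these relations, for every regular $f$,
$$
\mathbb E_0(R_Wf)=\int f\phi_{I-\Gamma}+o(1)=\int fG\phi_I+o(1)=\mathbb E_0(Gf)+o(1). \tag{B.6}
$$

*Step 2: splitting the noise.* Put $\tau^2=\epsilon^2/2$. We generate $W$ in two stages. First let the responses $y_t$ carry errors of variance $\tau^2$. Then set
$$
V_{\boldsymbol z}=N(\boldsymbol z)^{-1/2}\sum_{t:\boldsymbol z_t=\boldsymbol z}\{y_t-\overline Y(\boldsymbol z)\},\qquad W_{\boldsymbol z}=(V_{\boldsymbol z}+\tau g_{\boldsymbol z})/s_{\boldsymbol z},
$$
with fresh standard normal variables $g_{\boldsymbol z}$. This leaves both laws of $W$ unchanged.

From now on, $R$, $S_k$ and $G_\delta$ refer to the first-stage responses, and we work under $\mathbb P_0$. We still have $R_W=\mathbb E_0(R\mid W)$, and Theorem 3 applies by Lemma 1(iii).

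Fix $\delta$ and let $S=(S_k)_{\lambda_k>\delta}$. For $h$ in a fixed ball, write
$$
h^\top S=\sum_{\boldsymbol z}\sqrt{p_{\boldsymbol z}}\,U_{\boldsymbol z},\qquad U_{\boldsymbol z}=N(\boldsymbol z)^{-1/2}\sum_{t:\boldsymbol z_t=\boldsymbol z}\psi_{\boldsymbol z}(y_t).
$$
The functions $\psi_{\boldsymbol z}$ are centered. They are uniformly bounded by (B.1) and Lemma 1(iii).

Put $\beta_{\boldsymbol z}=\mathbb E_0(U_{\boldsymbol z}W_{\boldsymbol z})$ and $\Delta_{\boldsymbol z}=U_{\boldsymbol z}-\beta_{\boldsymbol z}W_{\boldsymbol z}$. The arms are independent, so
$$
\mathbb E_0(e^{\mathrm ih^\top S}\mid W)=e^{\mathrm i\omega(h)^\top W}\prod_{\boldsymbol z}m_{\boldsymbol z},\qquad m_{\boldsymbol z}=\mathbb E_0\big(e^{\mathrm i\sqrt{p_{\boldsymbol z}}\Delta_{\boldsymbol z}}\mid W_{\boldsymbol z}\big). \tag{B.7}
$$
Here $\omega(h)_{\boldsymbol z}=\sqrt{p_{\boldsymbol z}}\beta_{\boldsymbol z}$, and $|\omega(h)|^2\le\operatorname{Var}_0(h^\top S)=|h|^2$.

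*Step 3: $\operatorname{Var}_0m_{\boldsymbol z}=o(p_{\boldsymbol z})$, uniformly in $\boldsymbol z$ and $h$.* Take any sequence of pairs $(\boldsymbol z,h)$. Along a subsequence, $s_{\boldsymbol z}\to s$, $\beta_{\boldsymbol z}\to\beta$, and the covariance matrix of $(U_{\boldsymbol z},V_{\boldsymbol z})$ converges. By Lyapunov's theorem this pair has a Gaussian limit $(U,V)$. By Skorokhod's representation we may take the convergence to be almost sure.

The conditional law $\mathcal N(V_{\boldsymbol z}/s_{\boldsymbol z},\tau^2/s_{\boldsymbol z}^2)$ of $W_{\boldsymbol z}$ then converges in total variation. So we can couple $W_{\boldsymbol z}$ with $W_\infty=(V+\tau g)/s$ in such a way that they are equal with probability tending to one.

It follows that $\Delta_{\boldsymbol z}\to\Delta=U-\beta W_\infty$ in probability. Fourth moments are bounded, so the convergence also holds in $L^2$. The variables $\Delta$ and $W_\infty$ are jointly Gaussian and uncorrelated, hence independent.

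The function $a(x)=(e^{\mathrm i\sqrt{p_{\boldsymbol z}}x}-1)/\sqrt{p_{\boldsymbol z}}$ is 1-Lipschitz and vanishes at zero. Uniformly over measurable functions $q$ with $|q|\le1$,
$$
\operatorname{Cov}\{a(\Delta_{\boldsymbol z}),q(W_{\boldsymbol z})\}=\operatorname{Cov}\{a(\Delta),q(W_\infty)\}+o(1)=o(1).
$$
Hence $\mathbb E_0\{a(\Delta_{\boldsymbol z})\mid W_{\boldsymbol z}\}-\mathbb E_0a(\Delta_{\boldsymbol z})$ tends to zero in $L^1$. It is bounded in $L^4$, so it tends to zero in $L^2$. This proves the claim.

*Step 4: conclusion.* The $m_{\boldsymbol z}$ are independent and bounded by one in modulus. Therefore
$$
\operatorname{Var}_0\prod_{\boldsymbol z}m_{\boldsymbol z}=\prod_{\boldsymbol z}\mathbb E_0|m_{\boldsymbol z}|^2-\prod_{\boldsymbol z}|\mathbb E_0m_{\boldsymbol z}|^2\le\sum_{\boldsymbol z}\operatorname{Var}_0m_{\boldsymbol z}=o(1).
$$
So the product in (B.7) may be replaced by its mean, with an $L^2$ error of $o(1)$.

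Now $G_\delta$ is a bounded multiple of the average of $e^{\mathrm ih^\top S}$ over $h\sim\mathcal N[0,\operatorname{diag}\{\lambda_k/(1-\lambda_k)\}]$, and these laws are tight. Hence $\mathbb E_0(G_\delta\mid W)$ is within $o(1)$ in $L^2$ of a regular sequence $f_\delta$. By (4.2), $\limsup\|R_W-f_\delta\|_{L^2}\le C\sqrt\delta$.

Applying (B.6) to $f_\delta-G$ gives
$$
\|R_W-G\|_{L^2}^2=\mathbb E_0\{(R_W-G)(R_W-f_\delta)\}+o(1)\le C\sqrt\delta\,\|R_W-G\|_{L^2}+o(1).
$$
Let $\delta\downarrow0$. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 1.* Mutual contiguity preserves events of probability tending to one, convergence to zero in probability, and tightness. Adjoining an independent seed does not change $R$. ∎

*Proof of Corollary 2.* Fix $\epsilon>0$ and put $\widetilde y=y+\epsilon g$. Under either law, $|\ell_N(\widetilde y)-\ell_N(y)|\le\epsilon$ with probability tending to one.

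Suppose $\ell_N(y)\to0$ in probability under one law. Then the event $|\ell_N(\widetilde y)|>2\epsilon$ has vanishing probability under that law. By Lemma 1(iii) and Theorem 3, the same is true under the other law. So $|\ell_N(y)|\le3\epsilon$ with probability tending to one under the other law, and $\epsilon$ is arbitrary. ∎

*Proof of Corollary 3.* The first claim follows from Theorem 4 and $G\le\kappa$.

Put $\gamma=1-\|\Gamma\|$. The function $-\log(1-x)/x$ is increasing and $\operatorname{tr}\Gamma\le1$, so
$$
-\log\det(I-\Gamma)\le\frac{\log(1/\gamma)}{1-\gamma}\le1+\log(1/\gamma).
$$
The other bound on $\kappa$ follows from $\det(I-\Gamma)\ge1-\operatorname{tr}\Gamma$ and (5.1).

Suppose $\operatorname{tr}\Gamma^2\to0$. In case (a), apply Theorem 1. In case (b), $G^2$ is regular, so
$$
\mathbb E_0R_W^2=\mathbb E_0G^2+o(1)=\det(I-\Gamma^2)^{-1/2}+o(1)\to1.
$$
Thus the total variation distance between the two laws of $W$ tends to zero. ∎
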